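# From marginal distributions to coordinate descent: what the infinite-population BGA pays for ignoring covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Univariate Marginal Distribution Breeder Genetic Algorithm (UMDBGA) alternates truncation selection with sampling from the product of the marginals. We analyze it with an infinite population and exact marginals, started from a uniform or truncated Gaussian distribution on a box containing the optimum. On every smooth strongly convex function it converges, with an error of at most a negative power of $\ln t$ after $t$ generations. This slow speed does occur. For permutation symmetric quadratic forms with correlation parameter $r$, and permutation symmetric starts, the value $r=1/2$ is critical. For $0\le r<1/2$ the error falls geometrically. For $1/2<r<1$ and a narrow start away from the optimum, it is of exact order $(\ln t)^{-2\log_2(1/(2r-1))}$. The same order holds from the uniform start on the unit cube if $r$ is close to 1. In two variables we find the optimal exponent of a bound uniform in the start, for every $0<r<1$. The worst case is a coordinate descent in which each line search squares the elapsed time.

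## 1 Introduction

Mühlenbein, Bendisch and Voigt [12] proposed two conceptual versions of the Breeder Genetic Algorithm (BGA). Both keep the best fraction $\rho$ of the population. UDBGA then samples uniformly from the convex hull of the selected points. UMDBGA samples from the product of their marginals. With an infinite population its marginal densities obey

$$p_{t+1,i}(\xi)=p_{t,i}(\xi)\,s_{t,i}(\xi)/\rho, \tag{1}$$

where $s_{t,i}(\xi)$ is the probability that a point with $x_i=\xi$ is selected.

In [12] equation (1) is treated by an approximation, for the functions $f_{n,k}=\sum x_i^k$ with $k=1,2$. The authors regard UMDBGA as the more exploitative algorithm, and remark that general quadratic forms call for covariances. We ask what equation (1) actually does on such forms. Does it stop short of the optimum? If not, how much slower than UDBGA can it be?

Our test functions are

$$q_r(x)=\sum_{i}x_i^2-\frac r{n-1}\sum_{i\ne j}x_ix_j=(1-r)|x|^2+\frac r{n-1}\sum_{i<j}(x_i-x_j)^2,\qquad 0\le r<1. \tag{2}$$

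On these, the error of UDBGA is eventually multiplied by $\rho^{2/n}$ per generation, whatever $r$ is, by the volume argument of [12]. UMDBGA also converges (Theorem 3). But it can need $\exp(\epsilon^{-c})$ generations to reach the error $\epsilon$, and we compute $c$ (Theorems 4 and 5). On monotone norms and the unit cube, in contrast, its asymptotic rate is never worse than that of UDBGA (Theorem 1).

Earlier theory concerns other models. Zhang and Mühlenbein [16] and Zhang [15] study convergence when the sampling distribution is exact or is factorized according to the interactions of the variables. For marginals fitted by Gaussians, the collapse of the variance on slopes is analyzed in [5, 6], and an elitist variant of the Gaussian model in [17]. Runtime results for binary variables are surveyed in [7]; see [3, 9] for interacting bits. Salomon [14] observed that rotating the coordinates can severely slow down the BGA. Akimoto and Ollivier [1] proved that the selection threshold improves monotonically for maximum likelihood updates, and Lemma 1 uses their argument. We know of no earlier convergence theorem or rate for equation (1) on correlated quadratic forms.

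## 2 The exact model of UMDBGA

Let $n\ge2$, $0<\rho<1$ and $L=\ln(1/\rho)$. Let $Q=Q_1\times\dots\times Q_n$ be a compact box with nonempty interior that contains the optimum $0$. A *start* consists of a point $a\in Q$ and an integer $t_0\ge0$.

**UMDBGA**

- **STEP0:** Set $t=t_0$, with $p_{t_0,i}(\xi)\propto\exp(-t_0(\xi-a_i)^2)$ on $Q_i$.
- **STEP1:** Let $P_t$ be the product distribution with marginals $p_{t,i}$. Choose $d_t$ such that $S_t=\{x\in Q: f(x)\le d_t\}$ has $P_t(S_t)=\rho$.
- **STEP2:** Put $s_{t,i}(\xi)=P_t\big(f(\xi,X_{-i})\le d_t\big)$ and apply (1). Increase $t$ and return to STEP1.

Here $X$ has distribution $P_t$, and $X_{-i}$ omits coordinate $i$. The choice $t_0=0$ is the *uniform start*. Giving the first generation the number $t_0$ is a convention that makes our constants independent of the start. We write $m_t$ for the mean of $P_t$ and $E_t(f)$ for the mean fitness.

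We use four published facts about log-concave distributions.

- **(F1)** [13] Marginals of log-concave functions are log-concave. A log-concave $P$ satisfies $P((1-\theta)B+\theta B')\ge P(B)^{1-\theta}P(B')^\theta$ for convex $B,B'$.
- **(F2)** [11, Sect. 5] A log-concave density $p$ on $\mathbb R$ with mean $m$ and variance $\sigma^2$ has $1/(8\sigma)\le p(m)\le\sup p\le1/\sigma$ and $P(|X-m|\ge u)\le e^{1-u/\sigma}$.
- **(F3)** [8] If $-\ln p(\xi)-b\xi^2/2$ is convex, with $b>0$, then $P(|X-m|\ge u)\le2e^{-bu^2/2}$.
- **(F4)** [2] A weak limit of log-concave distributions on $\mathbb R$ is a point mass or has a log-concave density.

**Lemma 1:** *Let $f$ be convex with level sets of measure zero. Then all $p_{t,i}$ are log-concave, $p_{t+1,i}\le p_{t,i}/\rho$, and $d_{t+1}\le d_t$. The last inequality is strict unless $P_{t+1}=P_t$.*

**Proof:** The first two claims follow from (1) and (F1). Let $\nu$ be $P_t$ conditioned on $S_t$. Its marginals are the $p_{t+1,i}$. Jensen's inequality gives

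$$P_{t+1}(S_t)=\rho\int\prod_i\frac{s_{t,i}(x_i)}\rho\,d\nu\ \ge\ \rho\exp\sum_i\int p_{t+1,i}\ln\frac{p_{t+1,i}}{p_{t,i}} .$$

Each relative entropy is nonnegative, and vanishes only if $p_{t+1,i}=p_{t,i}$. □

## 3 Monotone norms

We first treat a class on which exploitation does no harm. It contains every $f_{n,k}$ and many non-separable functions.

**Theorem 1.** *Let $f=\|x\|^k$, $k>0$, for a norm that is nondecreasing in each coordinate on the positive orthant. From the uniform start on $[0,1]^n$,*

$$E_t(f)=O\big(t^k\rho^{kt/n}\big).$$

The factor $\rho^{k/n}$ is the rate of UDBGA. It cannot be improved, since the two algorithms coincide for the maximum norm.

**Proof:** Selection depends only on the norm. Let $D_t$ be its threshold. All $s_{t,i}$ and $p_{t,i}$ are nonincreasing, and $s_{t,i}(0)$ is the probability of the projection of $S_t$ along axis $i$. The Loomis–Whitney inequality for product measures [10, 4] states that $\rho^{n-1}\le\prod_is_{t,i}(0)$. Hence $\prod_ip_{t,i}(0)\ge\rho^{-t}$, and some $i$ has $p_{t,i}(0)\ge\rho^{-t/n}$.

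Let $t$ be large, $u<t$, and $0\le\xi\le\xi_0=D_t/(nt\|e_i\|)$. By the triangle inequality, the section of $S_u$ at $x_i=\xi$ contains the section at $0$ shrunk by the factor $1-1/(nt)$. The densities are nonincreasing, so

$$s_{u,i}(\xi)\ge(1-1/(nt))^{n-1}s_{u,i}(0).$$

Multiplying over $u$ gives $p_{t,i}\ge\rho^{-t/n}/4$ on $[0,\xi_0]$. Therefore $\xi_0\le4\rho^{t/n}$. Finally, $\|x\|\le nD_t$ on the support of $P_{t+1}$. □

## 4 Concentration of the population

From now on we assume

$$f\in C^2(\mathbb R^n),\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad \ell I\preceq\nabla^2f\preceq\Lambda I,\quad \ell>0. \tag{3}$$

Unless stated otherwise, the positive constants $c,C$ depend only on $f,Q,\rho$, and may change from line to line. Times satisfy $t\ge\max(t_0,1)$, and "$T$ large" means $T\ge\max(t_0,C)$.

Define the *load* $\Phi_{t,i}$ by

$$p_{t,i}=e^{Lt-\Phi_{t,i}}/|Q_i|,\qquad\text{so that}\qquad\Phi_{t+1,i}=\Phi_{t,i}-\ln s_{t,i},\qquad|\Phi_{t_0,i}|\le Ct_0 .$$

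The load never decreases. A value of $x_i$ is rare as long as its load exceeds $Lt$.

**Lemma 2:** *There is $\kappa>0$, independent of the start, such that both $\Phi=-\ln s_{t,i}$ and $\Phi=\Phi_{t,i}$ satisfy*

$$2\Phi(\xi)\le(1-\kappa h^2)\big(\Phi(\xi-h)+\Phi(\xi+h)\big)\qquad(\xi\pm h\in Q_i). \tag{4}$$

**Proof:** Take $\kappa\le\ell/(2\max_Qf)$ so small that $\theta=\kappa h^2<1$. Let $B_-,B,B_+$ be the sections of $S_t$ at $\xi-h,\xi,\xi+h$. We may assume that $B_\pm$ are nonempty. For $y\in(B_-+B_+)/2$, strong convexity gives $f(\xi,y)\le d_t-\ell h^2/2$. For any $z\in\prod_{j\ne i}Q_j$ we then have

$$f(\xi,(1-\theta)y+\theta z)\le f(\xi,y)+\theta\max_Qf\le d_t .$$

So $B$ contains $(1-\theta)(B_-+B_+)/2+\theta\prod_{j\neq i}Q_j$. The last product has probability one, and (F1) gives (4) for $-\ln s_{t,i}$.

The initial load has second difference $2t_0h^2$ and is at most $Ct_0$. So it satisfies (4) if $\kappa$ is small. Inequality (4) is preserved under addition. □

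Inequality (4) says that a large load must be strongly curved. This forces the population to be narrow, wherever it is.

**Theorem 2.** *Under (3), $P_t(|X-m_t|\ge u)\le Ce^{-ctu^2}$ for all $u>0$.*

**Proof:** It suffices to treat one coordinate and $u\le|Q_i|$. If $\inf\Phi_{t,i}\ge Lt/2$, then by (4) the second differences of $\Phi_{t,i}$ are at least $\kappa Lth^2$, and (F3) applies. Otherwise $\sup p_{t,i}\ge e^{Lt/2}/|Q_i|$. Then (F2) gives $\sigma\le2|Q_i|/(Lt)$ and the tail bound $\exp(1-Ltu^2/(2|Q_i|^2))$. □

We define the *advantage* of a value $\xi\in Q_i$ as

$$A_{t,i}(\xi)=f(m_t)-f(\xi,m_{t,-i}).$$

**Corollary:** *For $k\ge1$ and $u>0$,*

$$|d_t-f(m_t)|\le C/\sqrt t,\qquad|E_t(f)-f(m_t)|\le C/t,\qquad|m_{t+k}-m_t|\le C\sqrt{k/t}, \tag{5}$$

$$A_{t,i}(\xi)\ge C/\sqrt t\ \Rightarrow\ s_{t,i}(\xi)\ge\sqrt\rho,\qquad\quad A_{t,i}(\xi)\le-u\ \Rightarrow\ s_{t,i}(\xi)\le Ce^{-ctu^2}. \tag{6}$$

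**Proof:** For the third bound in (5), integrate the inequality $P_{t+k}(|X-m_t|\ge u)\le\min(1,Ce^{nLk-ctu^2})$. The other bounds follow from Theorem 2, because $f$ and $\nabla f$ are Lipschitz on $Q$. □

**Lemma 3:** *If $\partial_if(m_t)\ge t^{-1/3}$, then $m_{t+1,i}\le m_{t,i}+Ce^{-ct^{1/3}}$. The mirror statement holds for the opposite sign. These errors sum to at most $C/T$ over $t\ge T$.*

**Proof:** Let $X'$ be $X$ with coordinate $i$ resampled independently. Then

$$2\rho\,(m_{t+1,i}-m_{t,i})=E\big[(X_i-X_i')(1_{S_t}(X)-1_{S_t}(X'))\big].$$

Within distance $t^{-1/3}/\Lambda$ of $m_t$ we have $\partial_if\ge0$. If $X$ and $X'$ both lie there, the integrand is nonpositive. Theorem 2 bounds the probability that they do not. □

## 5 The squaring of time and convergence

The next lemma is the main tool. Roughly, values that are good at time $T$ and stay good are reached by time $T^2$, and values that are bad at time $T$ are not reached much earlier.

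**Lemma 4:**

*(a) There is an integer $K$, independent of the start, with the following property. For $T$ large, no interval $J\subset Q_i$ of length at least $1/T$ has $A_{t,i}\ge T^{-1/3}$ on $J$ for all $T\le t\le KT^2$. If $T=t_0$, then $KT$ may replace $KT^2$.*

*(b) For all $t\ge T$ we have $A_{T,i}(m_{t,i})\ge-C(t/T^2)^{1/4}$.*

**Proof:** (a) Suppose $J$ exists, and let $\xi\in J$. By (6), $s_{t,i}(\xi)\ge\sqrt\rho$ throughout the time interval.

For $t_0\le u<T$, Lemma 1 gives $d_u\ge d_T$ and $p_{u,j}\ge\rho^Tp_{T,j}$. Hence

$$s_{u,i}(\xi)\ge\rho^{(n-1)T}s_{T,i}(\xi)\ge\rho^{nT},$$

and so $\Phi_{T,i}(\xi)\le CT^2$. At $t=KT^2$ the load is thus at most $CT^2+Lt/2$, and

$$1\ge P_t(X_i\in J)\ge\exp(LKT^2/2-CT^2)/(T|Q_i|).$$

This is false for large $K$. If $T=t_0$, use $\Phi_{T,i}\le CT$ instead.

(b) Put $\eta=(t/T^2)^{1/4}$ and $k=\lceil\sqrt t\,\rceil$. By (5), $|A_{u,i}-A_{T,i}|\le C_1\eta$ on $Q_i$ for $T\le u\le T+k$. If $t\le T+k$ we are done, because $A_{t,i}(m_{t,i})=0$.

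Otherwise let $B=\{\xi:A_{T,i}(\xi)\le-(C_1+M)\eta\}$. Note that $T\eta^2=\sqrt t$. By (6), each of the $k$ generations from $T$ on adds at least $cM^2\sqrt t-C$ to the load on $B$. For a large constant $M$ this gives $\Phi_{t,i}\ge(L+1)t$ on $B$, so $P_t(X_i\in B)\le1/e$. By Theorem 2, some point outside $B$ lies within $C/\sqrt t\le C\eta$ of $m_{t,i}$. The claim follows, since $A_{T,i}$ is Lipschitz. □

**Lemma 5:** *Let $0\le z_t\le C$ be nonincreasing and $0<\lambda<1$. If $z_{KT^2}\le\lambda z_T+CT^{-1/8}$ for all large $T$, then for $t\ge2$*

$$z_t\le C\big(\ln(t_0+2)/\ln t\big)^{\log_2(1/\lambda)} .$$

**Proof:** Let $T_0=\max(t_0,C)$ and $T_{j+1}=KT_j^2$. The sum $\sum_j\lambda^{-j}T_j^{-1/8}$ is bounded, so $z_{T_j}\le C\lambda^j$. Moreover $\ln T_j\le2^j\ln(KT_0)$. □

We can now exclude premature convergence.

**Theorem 3.** *Under (3) there are $\gamma>0$ and $C$ such that for every start and $t\ge2$*

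$$E_t(f)\le C\big(\ln(t_0+2)/\ln t\big)^\gamma .$$

**Proof:** By (5) and Lemma 5 it suffices to show, for $T$ large and $T'=KT^2$, that

$$d_{T'}\le(1-c)\,d_T+CT^{-1/5}. \tag{7}$$

This is clear if $|m_T|\le T^{-1/10}$. So assume the opposite, and put $G=\ell|m_T|/n$ and $R=G/(8\Lambda)$.

*The mean moves.* Since $\langle\nabla f(m_T),m_T\rangle\ge\ell|m_T|^2$, some $i$ has $m_{T,i}\,\partial_if(m_T)\ge G|m_T|$. Say both factors are positive. Then $\partial_if(m_T)\ge G$ and $m_{T,i}\ge8R$. Within distance $4R$ of $m_T$ we have $\partial_if\ge G/2$.

Suppose $m_t$ stayed within $R$ of $m_T$ until $T'$. Then $[m_{T,i}-3R,m_{T,i}-2R]\subset Q_i$ would keep an advantage of at least $RG/2\ge cT^{-1/5}$. This contradicts Lemma 4(a). So the path $(m_t)_{T\le t\le T'}$ has diameter at least $R$.

*The movement lowers the fitness.* Let $\omega=\ell/(128\Lambda\sqrt n)$. Let $N_j$ be the maximum over $t\in[T,T']$ of the number of indices $i$ with $|\partial_if(m_t)|\ge\omega^jG$. We have $1\le N_0\le N_1\le\dots\le n$, so $N_j=N_{j+1}$ for some $j<n$. Let $N_j$ be attained at time $\tau$ by the index set $I$. Put $H=\omega^jG$ and $R'=H/(16\Lambda)\le R/2$.

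By (5) single steps are shorter than $R'$. Hence there is an interval $[u,v]\subset[T,T']$, with $\tau$ as one endpoint, on which $|m_t-m_\tau|\le2R'$, and for which $|m_u-m_v|\ge R'$.

On this interval the derivatives with $i\in I$ keep their signs and exceed $H/2$ in size. Since $N_{j+1}=|I|$, all other derivatives are smaller than $\omega H$ in size. For $i\in I$, Lemma 3 gives $\partial_if(m_v)(m_{u,i}-m_{v,i})\ge-C/T$. Strong convexity now yields

$$f(m_u)-f(m_v)\ge\tfrac12\ell R'^2-2\sqrt n\,\omega HR'-C/T=\tfrac14\ell R'^2-C/T\ge cf(m_T)-C/T.$$

With $d_{T'}\le d_v$, $d_u\le d_T$ and (5), this proves (7). □

## 6 Two variables and coordinate descent

For $q_r$, the best value of coordinate $i$ given the other means is $b_{t,i}=\frac r{n-1}\sum_{j\ne i}m_{t,j}$. The advantage is $A_{t,i}(\xi)=(m_{t,i}-b_{t,i})^2-(\xi-b_{t,i})^2$. Lemma 4(b) becomes

$$|m_{t,i}-b_{T,i}|\le|m_{T,i}-b_{T,i}|+C(t/T^2)^{1/8}\qquad(t\ge T). \tag{8}$$

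We use the abbreviation

$$\gamma(\lambda)=2\log_2(1/\lambda).$$

In this section $n=2$ and $0<r<1$, so $q_r=x^2+y^2-2rxy$. We write $m_t=(x_t,y_t)$.

**Lemma 6:** *Let $T$ be large, and let $t\ge KT^2$, or $T=t_0$ and $t\ge KT$. If $w\ge\min Q_1$ and $ry_u\le w$ for all $u\in[T,t]$, then $x_t\le w+4T^{-1/8}$. The mirror statement holds too, and $x$ and $y$ may be exchanged.*

**Proof:** Put $\eta=T^{-1/8}$. Whenever $x_u\ge w+\eta/2$, we have $\partial_xq_r(m_u)\ge\eta$. So Lemma 3 and (5) give $x_t\le\max(x_u,w)+\eta$ for every $u\in[T,t]$.

If $x_t>w+4\eta$, then all these $x_u$ exceed $w+3\eta$. Every $\xi\in[w,w+\eta]$ then has advantage $(x_u-\xi)(x_u+\xi-2ry_u)\ge6\eta^2$ throughout. This contradicts Lemma 4(a). □

Coordinate descent with exact line search, started at $(1,r)$, visits

$$z^{(1)}=(r^2,r),\qquad z^{(2)}=(r^2,r^3),\qquad z^{(3)}=(r^4,r^3),\ \dots$$

and $q_r(z^{(j)})=(1-r^2)r^{2j}$.

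**Theorem 4.** *Let $n=2$ and $0<r<1$.*

*(i) For every start and $t\ge2$, $\;E_t(q_r)\le C\big(\ln(t_0+2)/\ln t\big)^{\gamma(r)}$.*

*(ii) Let $Q\supset[0,1]^2$, $a=(1,r)$ and $j\ge1$. As $t_0\to\infty$, we have $m_t\to z^{(j)}$, uniformly for $\ln t/\ln t_0$ in compact subsets of $(2^{j-1},2^j)$. Consequently, on such a box no larger exponent is possible in (i) with $C$ independent of the start.*

**Proof:** (i) Let $M_T=\sup_{t\ge T}\max(|x_t|,|y_t|)$. Lemma 6 with $w=\pm rM_T$ gives $M_{KT^2}\le rM_T+4T^{-1/8}$. Now apply Lemma 5 and (5).

(ii) We have $m_{t_0}\to(1,r)$. Fix $s<2$. By (8) with $T=t_0$, we get $y_t\to r$ uniformly on $[t_0,t_0^s]$. By Lemma 6, $x_t\to r^2$ uniformly on $[Kt_0,t_0^s]$. This is the case $j=1$.

Assume the claim for $j$, and take $2^{j-1}<s_1<s_2<s_3<2^j$. At $z^{(j)}$, the coordinate that moved last has its best value given the other. By hypothesis it stays asymptotically at this value on $[t_0^{s_1},t_0^{s_3}]$. By (8) with $T=\lfloor t_0^{s_3}\rfloor$, it stays there until $t_0^{2s_2}$. By Lemma 6, the other coordinate tends to $r$ times this value, uniformly on $[2Kt_0^{2s_1},t_0^{2s_2}]$. This is the claim for $j+1$.

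Finally, at $\ln t/\ln t_0\approx\frac34\,2^j$ the mean fitness tends to $(1-r^2)(2^j)^{-\gamma(r)}$. Letting $j$ grow excludes every larger exponent. □

## 7 The critical correlation

The lower bound of Theorem 4 uses narrower and narrower starts. We now show that a single run can be slow forever.

Let $n\ge2$ and $Q=[\alpha,\beta]^n$ with $\alpha\le0\le\beta$. Call a start *symmetric* if all $a_i$ are equal. Then all marginals coincide. We write $p_t,s_t,A_t$ without the index $i$, and $\mu_t,\sigma_t^2$ for the mean and variance of $p_t$.

**Theorem 5.** *Consider $q_r$ with a symmetric start. The implied constants may depend on $n,r,\rho,Q$ and the start.*

*(i) If $0\le r<1/2$, then $E_t(q_r)=e^{-\Theta(t)}$.*

*(ii) If $1/2<r<1$, then $E_t(q_r)=O\big((\ln t)^{-\gamma(2r-1)}\big)$. For each $a\ne0$ and every sufficiently large $t_0$,*

$$E_t(q_r)=\Theta\big((\ln t)^{-\gamma(2r-1)}\big). \tag{9}$$

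*(iii) Let $\alpha+\beta>0$, as for the unit cube. There is $r_0=r_0(n,\rho,Q)<1$ such that (9) holds from the uniform start for all $r_0<r<1$.*

We need a compactness lemma. It includes the degenerate form $q_1$, and densities on the whole line.

**Lemma 7:** *Let log-concave densities $p^{(k)}$ on $\mathbb R$ converge weakly to a log-concave density $p$. Let $f_k$ be translates of forms $q_{r_k}$ along the diagonal, converging locally uniformly to $q_r$ with $0\le r\le1$. Run UMDBGA on $f_k$ from the common marginal $p^{(k)}$, and on $q_r$ from $p$.*

*In each fixed generation, the marginals and thresholds of the former runs converge to those of the latter. In the latter run the second threshold is strictly smaller than the first.*

**Proof:** The limiting fitness has a continuous distribution function that increases strictly on its range. So the thresholds converge. The boundary of the limiting selected set is a null set, so the conditioned distributions and their marginals converge weakly. This argument can be repeated.

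Suppose the first threshold $d>0$ is not lowered. By Lemma 1, the continuous function $s$ equals $\rho$ on the support of $p$. Since $s(\xi)\to0$ as $|\xi|\to\infty$, the support is a bounded interval $[u,v]$. For $r<1$, the proof of Lemma 2 on the box $[u,v]^n$ gives $2L\le(1-\kappa h^2)2L$, which is false.

For $r=1$, write $q_1(\xi,y)=(\xi-\bar y)^2+g(y)$, where $\bar y$ is the average of $y\in(u,v)^{n-1}$. Let $\varepsilon$ be small.

- If $\bar y>u+\varepsilon/2$, then $q_1(u+\varepsilon,y)<q_1(u,y)$.
- Otherwise all $y_j$ lie within $n\varepsilon$ of $u$, and both values are below $d$.

So the selected section at $u+\varepsilon$ contains the one at $u$. Since $0<\rho<1$, the open set $\{y:q_1(u,y)>d\}$ has a boundary point in $(u,v)^{n-1}$. At that point $q_1(u+\varepsilon,y)<d$. Thus the section gains an open set, and $s(u+\varepsilon)>s(u)$, a contradiction. □

**Proof of Theorem 5(i):** Call a generation *narrow* if $\sigma_t\le\varepsilon|\mu_t|$, and *wide* otherwise. The algorithm commutes with scaling, and

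$$q_r(0,1,\dots,1)=q_r(1,\dots,1)-(1-2r).$$

By Chebyshev's inequality we can therefore fix $\varepsilon$ such that $s_t(0)\ge\sqrt\rho$ in narrow generations.

In wide generations we rescale to $\sigma_t=1$. By (F2) and (F4), the log-concave densities with variance 1 and mean at most $1/\varepsilon$ in size form a weakly compact set. So Lemma 7 gives $d_{t+1}\le(1-\theta)d_t$ for a fixed $\theta>0$.

Next, let $x^{(i)}$ be $x$ with coordinate $i$ set to zero. Since $q_r\ge|x|^2/2$,

$$\sum_iq_r(x^{(i)})=(n-2)q_r(x)+|x|^2\le nq_r(x).$$

So if $x$ is selected, then so is some $x^{(i)}$. Hence $s_t(0)\ge\rho/n$ in every generation.

By (F2), $\sigma_t\le1/p_t(0)$, and $p_t\ge p_t(0)/8$ between $0$ and $\mu_t$. Thus $|\mu_t|\le8/p_t(0)$, and $d_t\le E_t(q_r)/(1-\rho)\le Cp_t(0)^{-2}$. If $W$ of the first $N$ generations are wide, we obtain

$$d_{t_0+N}\le C\min\big\{(1-\theta)^W,\ n^{2W}\rho^{N-W}\big\}\le Ce^{-cN},$$

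where $C$ may depend on the start. On the support of $P_{t+1}$ we have $x_i^2\le2d_t$, which gives the upper bound. The lower bound follows from $p_t\le C\rho^{-t}$. □

**Proof of Theorem 5(ii):** Put $\lambda=2r-1$ and $z_t=\sqrt{d_t/(n(1-r))}$. This sequence is nonincreasing. Since $\sqrt{q_r}$ is a norm, Theorem 2 gives $\big||\mu_t|-z_t\big|\le C/\sqrt t$. By (5) it suffices to estimate $z_t$. The advantage is

$$A_t(\xi)=(\mu_t-\xi)(\xi-\lambda\mu_t).$$

*Upper bound.* Let $T$ be large and $\eta=T^{-1/8}$. Suppose $z_{KT^2}>\lambda z_T+4\eta$. By (5), $\mu_t$ keeps its sign on $[T,KT^2]$; say it is positive. Then $[\lambda z_T+\eta,\lambda z_T+2\eta]$ has advantage at least $\eta^2/2$ throughout, against Lemma 4(a). So $z_{KT^2}\le\lambda z_T+4\eta$, and Lemma 5 applies.

*Lower bound.* Inequality (8) reads $|\mu_t-r\mu_T|\le(1-r)|\mu_T|+C(t/T^2)^{1/8}$. Hence

$$z_t\ge\lambda z_T-C(t/T^2)^{1/8}\qquad(t\ge T).$$

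Fix any $M$ with $2^M\lambda>1$, and set $T_{j+1}=\lfloor T_j^2(\ln T_j)^{-8M}\rfloor$. If $T_0\ge t_0$ exceeds a constant depending on $M$, then $2^{j-1}\ln T_0\le\ln T_j\le2^j\ln T_0$. Therefore

$$\lambda^{-j}z_{T_j}\ge z_{T_0}-C\sum_{i\ge0}\lambda^{-i-1}(2^{i-1}\ln T_0)^{-M}=z_{T_0}-C_M(\ln T_0)^{-M}. \tag{10}$$

The constant $C_M$ does not depend on the start. If the right side is positive for one such $T_0$, then $z_{T_j}$ is at least a positive multiple of $\lambda^j$. By monotonicity, $z_t=\Omega((\ln t)^{-\log_2(1/\lambda)})$, and (9) follows.

For $a\ne0$ take $T_0=t_0$. The right side of (10) tends to $|a_1|>0$ as $t_0\to\infty$. □

**Proof of Theorem 5(iii):** By (10), it suffices to show that $d_t$ exceeds some fixed negative power of $\ln t$ for infinitely many $t$. Let $1/2\le r\le1$ and $\delta_t=\sqrt{2nd_t}$. By (2), selected points satisfy $|x_1-x_2|\le\delta_t$. Hence $\sup p_t\ge\rho/(2\delta_t)$, and (F2) gives

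$$\sigma_t\le2\delta_t/\rho,\qquad|\mu_{t+1}-\mu_t|\le\sigma_t/\rho\le B\delta_t,\qquad B=2/\rho^2 .$$

*Step 1.* There is $\theta\in(0,1/2)$, depending only on $n$ and $\rho$, such that

$$1-r\le\theta\ \text{ and }\ (1-r)\mu_t^2\le\theta\delta_t^2\quad\Longrightarrow\quad\delta_{t+1}\le(1-\theta)\delta_t. \tag{11}$$

Otherwise take counterexamples with $\theta\to0$. Rescale each to $d_t=1$, and translate its mean $\mu$ to the origin. The fitness becomes

$$q_r(x)+2(1-r)\mu\sum x_i+n(1-r)\mu^2,$$

which tends to $q_1$ locally uniformly. The variances are bounded, so a subsequence of the marginals converges weakly. The limit is not a point mass, because then the fitness would tend to $0$ in probability although its $\rho$-quantile is 1. Now (F4) and Lemma 7 give a contradiction.

*Step 2.* Choose $k\ge B/\theta$, depending only on $n$ and $\rho$, so large that by Chebyshev's inequality

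$$\mu_t\ge k\delta_t\quad\Longrightarrow\quad P_t(X_1\le4\delta_t)\le\rho/2 .$$

For $r=1$, (11) gives $\delta_t\to0$, while $\mu_t=(\alpha+\beta)/2>0$ by reflection symmetry. So $\mu_{t_1}>k\delta_{t_1}$ for some $t_1$. By Lemma 7 this remains true for $r$ near 1. Fix such an $r<1$ with $(1-r)(k+B)^2\le\theta$.

We claim that $\mu_t\ge k\delta_t$ for all $t\ge t_1$, and argue by induction. If $\mu_t\ge(k+B)\delta_t$, then $\mu_{t+1}\ge k\delta_t\ge k\delta_{t+1}$. Otherwise (11) applies, and

$$\mu_{t+1}\ge(k-B)\delta_t\ge k(1-\theta)\delta_t\ge k\delta_{t+1}.$$

*Step 3.* Let $V_t(j)=-\ln\big(P_t(X_1\le j\delta_t)/\rho\big)$ for $j=1,\dots,4$. By Step 2, $V_t(j)\ge\ln2$ for $t\ge t_1$. A selected point with $x_1\le j\delta_t$ has $x_2\le(j+1)\delta_t$. Independence and $\delta_{t+1}\le\delta_t$ therefore give

$$V_{t+1}(j)\ge V_t(j)+V_t(j+1),\qquad j=1,2,3.$$

Summing three times yields $V_t(1)\ge ct^3$ for all sufficiently large $t$. By Lemma 1,

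$$P_{t^2}(X_1\le\delta_t)\le e^{Lt^2-ct^3}<\rho .$$

So some point selected in generation $t^2$ has $x_1>\delta_t$. By (2), $d_{t^2}\ge(1-r)\delta_t^2\ge(1-r)d_t$. Along a sequence $t,t^2,t^4,\dots$ the threshold is thus at least a constant times $(\ln t)^{-\log_2(1/(1-r))}$, as required. □

As in [12], let $t_\epsilon$ be the number of generations needed to reduce the initial error by the factor $\epsilon$.

**Corollary:** *In case (i) of Theorem 5, $t_\epsilon=\Theta(\ln(1/\epsilon))$. Whenever (9) holds,*

$$\ln t_\epsilon=\Theta\big(\epsilon^{-1/\gamma(2r-1)}\big).$$

**Example:** For $r=3/4$ and a narrow symmetric start away from the optimum, the error is of order $1/(\ln t)^2$. UMDBGA then needs $\exp(\Theta(\epsilon^{-1/2}))$ generations, whereas UDBGA needs asymptotically $\frac n2\ln\epsilon/\ln\rho$. The exponent is the same for every $n$ and every $\rho$.

## 8 Conclusion and outlook

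With an infinite population and the starts considered here, exact univariate marginals find the optimum of every smooth strongly convex function. The cost of ignoring covariances is time. For symmetric starts on $q_r$, the worst-case cost jumps at $r=1/2$, where the condition number is only $2+1/(n-1)$.

The reason is the memory of equation (1). A value that is bad around time $T$ receives a load of order at least $T$ in each of about $T$ generations. Selection compensates only $\ln(1/\rho)$ per generation. When the other variables have moved and the value has become good, it takes about $T^2$ generations to recover. For $r>1/2$ the optimal value $0$ is itself bad for a narrow symmetric population, so this can happen at every scale.

Several questions remain open. We have not determined the rate at $r=1/2$, and our $r_0$ is not explicit. For $0<r\le1/2$ and $n=2$, Theorem 4 shows that asymmetric starts can be slow over any prescribed number of squarings. We expect that a single such run can be slow forever, but have not proved it. Finally, our theorems say nothing about finite populations, which would presumably lose the rare values on which the recovery depends.
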